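\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sign}{\mathrm{sign}}

\title{\bf Model-free Sign Estimation under Arbitrary Batch Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disagreements between two replicates of a high-throughput screen can be used to control sign errors without a noise model. Existing guarantees of this kind require nearly independent measurements, which excludes effects shared by a large batch. We show that drawing a fresh random layout for the second replicate removes this requirement. For any target level $\beta\le 0.1$, we give a method that controls the directional false discovery rate in finite samples with only $\lceil\log_2(1/\beta)\rceil+2$ independent batches, however large they are and whatever the dependence inside them. This protection has no asymptotic cost: on independent and identically distributed data, the method makes as many discoveries as the best method that is valid only for independent validation measurements. The number of batches is optimal up to a small additive constant, since no design reliably makes even one discovery with fewer than $\log_2(1/\beta-1)$. Without fresh randomization, the number of batches needed is of order $1/\beta$ for a repeated layout and $1/\sqrt{\beta}$ for the best fixed pair of layouts.
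\end{abstract}

\section{Introduction}

Let $\theta_1,\ldots,\theta_n$ be nonzero treatment effects, each measured twice. Call $X_i^{(1)}$ the proposal measurement and $X_i^{(2)}$ the validation measurement. We wish to report a set $\hat S$ of discoveries and a sign $\hat y_i$ for each. The type S error proportion of the report is
\[
V=\frac{|\{i\in\hat S:\ \hat y_i\ne\sign(\theta_i)\}|}{\max(|\hat S|,1)},
\]
and $\E[V]$ is the directional false discovery rate \citep{gelman,by05}.

\citet{lr} showed that $V$ can be controlled with almost no knowledge of the noise. In the case they use in practice, they assume that each validation measurement is \emph{faithful}: it has the correct sign with probability at least $1/2$. Their Sort, Select, Estimate (SSE) method ranks the parameters by the proposals and keeps the longest list on which the replicates disagree at rate at most $\beta/2$.

A main motivation for SSE is that batch effects are too poorly understood to model. Its guarantee, however, is asymptotic, and it requires the covariances among any $k$ disagreement indicators to sum to $O(k)$. An effect shared by $k$ measurements can make this sum of order $k^2$. The guarantee therefore does not cover a large screen that is run on a few days or by a few technicians. Can signs be certified from two replicates and a few batches, when nothing is known about dependence within a batch? If so, how many discoveries are lost?

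In this article we answer both questions. We propose Randomize, Vote, Estimate (RVE), which distributes the validation measurements at random over $N$ batches and lets each batch vote for a list of discoveries (Section~\ref{sec:method}). With $N\ge\log_2(1/\beta)+2$, RVE has $\E[V]\le\beta$ in finite samples under arbitrary batch effects (Section~\ref{sec:analysis}). Six batches suffice at the 10\% level, seven at 5\%, and nine at 1\%.

We then study power (Section~\ref{sec:power}). One might expect to lose a factor such as $1-N^{-1/2}$ in the usable error level, because there are only $N$ independent observations. No such loss is necessary. We determine the largest fraction of parameters that any method can reliably discover when it may assume that all $n$ validation measurements are independent. RVE attains this fraction with $N$ fixed. When batch effects are in fact present, a second step of RVE tolerates an overall disagreement rate close to $\beta$, provided $N$ is a large enough multiple of $\log(1/\beta)$ and the step considers a bounded number of lists.

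We next show that the design is essential (Section~\ref{sec:design}). Table~\ref{tab} summarizes the results. We close with three limitations (Section~\ref{sec:discussion}). All proofs are in the appendix.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Layout & Assumption on proposals & Batches needed\\
\midrule
Fixed & none & $\Theta(1/\beta)$\\
Same in both replicates (even if random) & faithful batches & $\Theta(1/\beta)$\\
Best fixed pair of layouts & faithful batches & $\Theta(1/\sqrt\beta)$\\
Freshly randomized for validation & none & $\log_2(1/\beta)+O(1)$\\
\bottomrule
\end{tabular}
\caption{Batches per replicate needed to make discoveries reliably from low-noise data while keeping $\E[V]\le\beta$ under arbitrary batch effects.}\label{tab}
\end{table}

\section{Related work}

The closest work is \citet{lr}. We take from it the faithfulness assumption, the use of disagreements as a proxy for errors, and the treatment of proposals as arbitrary fixed numbers.

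With independent validation measurements, the Selective SeqStep+ argument of \citet{bc15,bc19} already gives finite-sample directional control and tolerates about twice the disagreement rate of SSE. We do not claim that factor of two as new. Such thresholds can fail when a block of statistics moves together \citep{zhang}. \citet{ir} combine finite-sample control with oracle power for few replicates, assuming independent units and invariant null distributions.

False discovery control under arbitrary, block or graph dependence is studied by \citet{by01}, \citet{gr}, \citet{hj}, \citet{gs} and \citet{nf}. These methods need valid $p$-values that can be small. A single faithful sign gives a $p$-value of $1/2$ or $1$.

Randomizing layouts is standard advice for screens \citep{malo,leek}. Our results say how many randomized batches are needed when the batch effects follow no model and may even depend on the realized layout. We know of no earlier result of this kind.

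Three ingredients are borrowed. The shared random threshold that lets independent samples reach identical decisions comes from replicable learning \citep{ilps}. The power benchmark follows the local error rate calculations of \citet{sc} and \citet{stephens}. Our lower bounds mix a misleading law with a truthful one, as is usual in distribution-free inference for medians \citep[e.g.,][]{mc}.

\section{The RVE method}\label{sec:method}

\begin{algorithm}[t]
\caption{Randomize, Vote, Estimate (RVE).}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} menus $\M_0\subset\M$, target $\beta$, tolerance $\epsilon$, number of batches $N$
\State Assign each well independently and uniformly to a batch, giving $B_1,\ldots,B_N$
\State Run the validation replicate and set $Y_i\gets\sign(X_i^{(2)})$
\State Draw $\gamma$ uniformly from $[(1-2\epsilon)\beta,(1-\epsilon)\beta]$, independently of all else
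\State $T_b\gets$ first $s\in\M$ with $d_b(s)\le\gamma$, or $0$ if none, for each $b$ \Comment{Votes}
\If{$T_1=\cdots=T_N$}
\State $\hat s\gets T_1$
\Else
\State $\hat s\gets$ first $s\in\M_0$ with $d(s)\le\tau$, or $0$ if none \Comment{Pooled step}
\EndIf
\State \Return $\hat S=\{i:\hat s_i\ne0\}$ and $\hat y_i=Y_i$ for $i\in\hat S$
\end{algorithmic}
\end{algorithm}

\subsection{RVE input}

The parameters are partitioned into \emph{wells} of at most $G$ parameters each. A well is a group that cannot be separated, such as the genes read out for one perturbation. A \emph{layout} assigns wells to batches, and $B_b$ is the set of parameters in batch $b$. RVE draws the validation layout independently of $\boldsymbol\theta$ and the proposals. We condition on both and treat them as fixed. We set $\sign(0)=1$ for measurements, so that $Y_i\in\{-1,1\}$.

\begin{definition}\label{def}
The validation replicate has \emph{faithful batches} if, conditionally on the layout, its $N$ batches are independent and $\P(Y_i=\sign(\theta_i))\ge1/2$ for every $i$.
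\end{definition}

This is our only assumption on the noise. The batches may have different laws, each law may depend on the whole layout and on the proposals, and the dependence within a batch is unrestricted. For example, a batch may reverse all of its signs on the toss of a coin.

\begin{definition}
A \emph{signed list} is a nonzero vector $s\in\{-1,0,1\}^n$. Its size $|s|$ is its number of nonzero entries. A \emph{menu} is a nonempty set of signed lists, chosen before the layout and ordered by nonincreasing size.
\end{definition}

The proposals enter only through the menu $\M$ and a sub-menu $\M_0$. A simple choice is the \emph{geometric menu}. For each $k=\lceil k_0(1+\epsilon)^j\rceil\le n$ with $j\ge0$, it contains the signs of the $k$ proposals of largest magnitude. We require
\begin{equation}\label{cond}
\beta,\epsilon\in(0,\tfrac1{10}],\qquad N\ge\log_2(1/\beta)+2,\qquad
2N\sum_{s\in\M}\exp\left(-\frac{\epsilon^2\beta|s|}{3NG}\right)\le\epsilon\beta .
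\end{equation}
These conditions involve no unknown quantity. The last one says that the lists are not too short.

\subsection{RVE inner workings}

The disagreement rate of a list in batch $b$, and its overall disagreement rate, are
\[
d_b(s)=\frac{N}{|s|}\,|\{i\in B_b:\ Y_i=-s_i\}|,\qquad d(s)=\frac1N\sum_{b=1}^N d_b(s).
\]
In Algorithm~\ref{alg}, each batch votes for the longest list that passes the threshold $\gamma$ on its own data. A unanimous vote is adopted. Otherwise RVE pools the batches and applies a stricter threshold $\tau$. In both cases it reports the \emph{validation} signs.

To define $\tau$, let $\Phi(y)=1+y+\cdots+y^{N-2}$ and
\[
c=\frac{1+\epsilon}{1-\epsilon}\max\left\{\frac{2\beta}{N-1},\frac1{\Phi(2-2\beta)}\right\},\qquad
w=(1-4\epsilon)\beta-c,\qquad
t=\sqrt{\frac2N\log\frac{4|\M_0|}{\epsilon\beta}} .
\]
Set $\tau=w(1-t)/(1+t)$ if $w>0$ and $t<1$. Otherwise set $\tau=-1$, so that the pooled step reports nothing.

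\section{Analysis of RVE's error control}\label{sec:analysis}

For a list $s$, let $W(s)=\{i:s_i=-\sign(\theta_i)\}$ be the set of its wrong entries, and put
\[
v(s)=\frac{|W(s)|}{|s|},\qquad v_b(s)=\frac{N}{|s|}|W(s)\cap B_b|,\qquad
\xi_b(s)=\frac{N}{|s|}\sum_{i\in W(s)\cap B_b}s_iY_i .
\]
Let $\xi(s)=\frac1N\sum_b\xi_b(s)$, and set $d(0)=\xi(0)=0$. On the correct entries of $s$, a validation sign is wrong exactly when it disagrees with $s$. On $W(s)$ it is wrong exactly when it agrees. Hence
\begin{equation}\label{decomp}
V=d(\hat s)+\xi(\hat s).
\end{equation}
The first term is observed. The second is hidden, but faithfulness gives $\E[\xi_b(s)]\le0$ for each fixed $s$. The difficulty is that $\hat s$ depends on the data and that $\xi(s)$, an average of only $N$ terms, does not concentrate.

Randomization is used once, to spread the wrong entries of every list over all the batches. Call a layout \emph{balanced} if $|v_b(s)-v(s)|\le\epsilon\max\{v(s),\beta\}$ for all $s\in\M$ and all $b$. Condition \eqref{cond} makes this likely. Let $U$ be the event $T_1=\cdots=T_N$. The next inequality takes the place of concentration.

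\begin{lemma}\label{lem:vote}
Assume \eqref{cond} and faithful batches. Conditionally on $\gamma$ and on any balanced layout,
\[
\E[\xi(T_1)\,\I(U)]\le c\,\P(U^c).
\]
Moreover, $c\le0.9\beta$.
\end{lemma}

Thus the batches can hide errors behind a unanimous vote only if they are sometimes not unanimous. When they are not, RVE leaves part of its error budget unspent, and this saving pays for the hidden errors. Our main result follows.

\begin{theorem}\label{thm:valid}
Assume \eqref{cond}. For every $n$, every $\boldsymbol\theta$ with nonzero entries, all proposals, and every validation replicate with faithful batches, RVE satisfies $\E[V]\le\beta$. Furthermore, on every data set, $|\hat S|\ge|s|$ for each $s\in\M_0$ with $d(s)\le\tau$.
\end{theorem}

\begin{remark}
The second statement is a power guarantee that holds in the presence of batch effects. As $N/\log(|\M_0|/(\epsilon\beta))$ grows, $t$ and $c/\beta$ tend to zero, so $\tau/\beta$ approaches $1-4\epsilon$. The corresponding ratio for SSE is $1/2$.
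\end{remark}

\begin{remark}
Effects that are exactly zero can be allowed if their validation signs are fair coins given the layout. Count any claim about such an effect as an error, include these effects in $W(s)$ when $s_i\ne0$, and report only the parameters with $Y_i=\hat s_i$. The proof still gives $\E[d(\hat s)+\xi(\hat s)]\le\beta$. There are at most $|\hat s|(d(\hat s)+\xi(\hat s))$ errors among at least $(1-\beta)|\hat s|$ discoveries, so $\E[V]\le\beta/(1-\beta)$.
\end{remark}

\section{Analysis of RVE's power}\label{sec:power}

We first show that the vote is unanimous under weak dependence of the kind assumed by \citet{lr}. Here that assumption affects only power. Let $\mu(s)=\E[d(s)]$.

\begin{theorem}\label{thm:power}
Suppose that $(Y_1,\ldots,Y_n)$ is independent of the layout, and that
\[
\mathrm{var}\Big(\sum_{i\in I}\I(Y_i=-s_i)\Big)\le K|I|
\]
for every $s\in\M$ and every subset $I$ of the support of $s$. Then, with probability at least
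\[
1-\frac{N^{3/2}\sqrt{K+G}}{\epsilon\beta}\sum_{s\in\M}|s|^{-1/2},
\]
the vote is unanimous and $|\hat S|\ge|s|$ for each $s\in\M$ with $\mu(s)\le(1-2\epsilon)\beta$.
\end{theorem}

\begin{remark}
Fix $\beta,N,K,G$ and use the geometric menu with $\epsilon=k_0^{-1/5}$. The last condition in \eqref{cond} holds for large $k_0$, and the failure probability is $O(k_0^{-1/10})$. Neither statement involves $n$, so the discoveries may be an arbitrarily small fraction of the screen.
\end{remark}

We now compare RVE with every method that may assume independence. Let $G=1$, and let the pairs $(X_i^{(1)},X_i^{(2)})$ be drawn independently from a law $Q$, independently of the layout. Assume that $X^{(1)}$ has no atoms. Define
\[
\ell(x)=\min_{y=\pm1}Q(Y=y\mid X^{(1)}=x),\qquad A(\pi)=\frac1\pi\int_0^\pi F^{-1}(u)\,du,
\]
where $F^{-1}$ is the quantile function of $\ell(X^{(1)})$. Assume $Q(\ell(X^{(1)})<\beta)>0$, and let
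\[
\pi^*(Q)=\sup\{\pi\in(0,1]:\ A(\pi)\le\beta\}.
\]

\begin{definition}
A sequence of methods \emph{attains} $\pi$ at $Q$ if $\P(|\hat S|\ge\pi n)\to1$ as $n\to\infty$.
\end{definition}

We ask for probability tending to one because the expected number of discoveries can be inflated by occasionally reporting everything.

\begin{theorem}\label{thm:opt}
Fix $\beta\in(0,1/10]$ and $N\ge\log_2(1/\beta)+2$.
\begin{enumerate}
\item[(a)] Suppose a sequence of methods has $\E[V]\le\beta$ for all $\boldsymbol\theta$ and all fixed proposals whenever the $n$ validation measurements are faithful and mutually independent. Then it attains no $\pi>\pi^*(Q)$ at any $Q$ as above.
\item[(b)] There are menus and tolerances, chosen without knowledge of $Q$, for which RVE has $\E[V]\le\beta$ at every $n$ under faithful batches and attains every $\pi<\pi^*(Q)$ at every $Q$ as above.
\end{enumerate}
\end{theorem}

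The methods in (a) may use the magnitudes of both replicates and may be tailored to $Q$. Even so, assuming $n$ independent measurements gains them nothing asymptotically over assuming $\lceil\log_2(1/\beta)\rceil+2$ independent batches.

\section{Comparison of designs}\label{sec:design}

Call a method \emph{valid} for a design if $\E[V]\le\beta$ for all $\boldsymbol\theta$, all fixed proposals, and all validation replicates with faithful batches. A design may use the proposals but not $\boldsymbol\theta$.

\begin{theorem}\label{thm:lower}
Let $p=\P(\hat S\ne\emptyset)$ for a valid method, under any law for which validity is required.
\begin{enumerate}
\item[(a)] For any design with $N$ validation batches, even one that measures every parameter in every batch, $p\le(2^N+1)\beta$.
\item[(b)] If the layout is not random and each parameter is validated once, then $p\le(2N+1)\beta$.
\item[(c)] Suppose each replicate measures each parameter once and is split into $N$ batches, and validity is required only when all $2N$ batches are independent and faithful. If the layouts are not random, then $p\le(4N^2+1)\beta$. If the replicates share one layout, random or not, then $p\le(4N+1)\beta$ for noiseless measurements of a uniformly random $\boldsymbol\theta\in\{-1,1\}^n$.
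\end{enumerate}
\end{theorem}

By (a), $p$ can tend to one only if $N\ge\log_2(1/\beta-1)$. Together with Theorem~\ref{thm:opt}, this locates a sharp transition. About two batches separate the designs that cannot reliably make one discovery from the designs that lose nothing. The orders in (b) and (c) are also sharp.

\begin{theorem}\label{thm:fixed}
Consider the rule that reports all $n$ validation signs if the replicates disagree on at most $\beta n/7$ signs, and otherwise reports nothing.
\begin{enumerate}
\item[(a)] It is valid for any layout with $N\ge8/\beta$ validation batches of equal size.
\item[(b)] It is valid in the setting of Theorem~\ref{thm:lower}(c) if $N\ge11/\sqrt\beta$ and the layouts are crossed, meaning that each proposal batch shares $n/N^2$ parameters with each validation batch.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

A fresh random layout makes the sign errors of one replicate appear in every batch of the other. This is enough for model-free error control under arbitrary batch effects. Three limitations remain.

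First, the number of batches is nearly optimal, but the other constants are not. Condition \eqref{cond} asks for lists that span many wells, and the pooled step needs considerably more batches than the vote. At the minimal $N$, RVE reports nothing when batch effects split the vote. We have not evaluated the method on data.

Second, Theorem~\ref{thm:opt} compares RVE with methods that assume nothing about the proposals. A method that also trusts the proposals may do better on independent data. We have not determined the optimal power when batch effects are present, and we treat only the faithfulness level $1/2$.

Third, the batches must be independent and faithful, and the layout must actually be randomized. A bias shared by every batch cannot be detected. For a screen already run with a repeated layout, Theorem~\ref{thm:lower} shows that no reanalysis can make up the difference.

\appendix
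\section{Proofs}

When the list $s$ is clear we omit it, and we write $v^\pm=v\pm\epsilon\max(v,\beta)$. On a balanced layout, $v^-\le v_b\le v^+$ for all $b$. Let
\[
h_b=\frac{v_b-\xi_b}{2}=\frac N{|s|}\,|\{i\in W(s)\cap B_b:\ Y_i=-s_i\}|.
\]
The definitions and faithfulness give, conditionally on any layout,
\begin{equation}\label{basic}
|\xi_b|\le v_b,\qquad 0\le h_b\le d_b,\qquad \E[\xi_b]\le0 .
\end{equation}

\subsection{Error control}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Given $\gamma$ and the layout, $T_b$ is a function of batch $b$ alone, so the votes are independent. We claim that for each $s\in\M$,
\begin{equation}\label{charge}
\E[\xi(s)\,\I(T_1=\cdots=T_N=s)]\le\frac cN\sum_{j=1}^N\P(T_j=s,\ U^c).
\end{equation}
For each $j$ the events $\{T_j=s\}$ are disjoint, so summing \eqref{charge} over $s$ proves the inequality in the lemma.

Fix $s$ and let $p_b=\P(T_b=s)$. If some $p_b$ is zero, the left side of \eqref{charge} is zero. Otherwise put $r_b=(1-p_b)/p_b$ and $P=\prod_bp_b$.

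\emph{Step 1: the hidden error.} By \eqref{basic},
\begin{equation}\label{one}
\E[\xi_b\I(T_b=s)]\le-\E[\xi_b\I(T_b\ne s)]\le v_b(1-p_b).
\end{equation}
By independence, the left side of \eqref{charge} is therefore at most $v^+\frac PN\sum_br_b$.

On $\{T_b=s\}$ we have $\xi_b=v_b-2h_b\ge v_b-2\beta$. So \eqref{one} also gives $v_br_b\ge v_b-2\beta$. Define $y=2-2\beta/v^-$ if $v^->2\beta$, and $y=1$ otherwise. Then $r_b\ge y-1$ for every $b$.

\emph{Step 2: the probability of a split vote.} Since $1+r_b=1/p_b$,
\begin{align*}
\P(T_j=s,\ U^c)&=P\Big(\prod_{b\ne j}(1+r_b)-1\Big)
=P\int_0^1\sum_{b\ne j}r_b\prod_{a\ne b,j}(1+ur_a)\,du\\
&\ge P\sum_{b\ne j}r_b\int_0^1\big(1+u(y-1)\big)^{N-2}du
=\frac{P\,\Phi(y)}{N-1}\sum_{b\ne j}r_b .
\end{align*}
Averaging over $j$ gives $\frac1N\sum_j\P(T_j=s,U^c)\ge\Phi(y)\frac PN\sum_br_b$. To prove \eqref{charge}, it remains to show that $v^+/\Phi(y)\le c$.

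\emph{Step 3: comparing the two.} Let $\rho=(1+\epsilon)/(1-\epsilon)$. If $v\le\beta$ then $v^+\le(1+\epsilon)\beta$, and if $v>\beta$ then $v^+=\rho v^-$. So when $v^-\le2\beta$ we have $v^+/\Phi(y)\le2\rho\beta/(N-1)\le c$.

When $v^->2\beta$, we have $1<y\le2-2\beta$ because $v^-\le1$, and
\[
\frac{v^+}{\Phi(y)}=\frac{2\rho\beta}{g(y)},\qquad g(y)=(2-y)\Phi(y)=2+y+\cdots+y^{N-2}-y^{N-1}.
\]
The function $g'(y)/y^{N-2}$ is decreasing for $y>0$. Hence $g$ first increases and then decreases, and its minimum on $[1,2-2\beta]$ is at an endpoint. The endpoint values are $N-1$ and $2\beta\Phi(2-2\beta)$. Thus $v^+/\Phi(y)\le c$.

\emph{Step 4: the size of $c$.} Let $L=\log_2(1/\beta)$. Since $\beta\le1/10$, we have $N\ge6$, so $2\beta/(N-1)\le0.4\beta$. The function $\beta(L-1)$ is increasing on $(0,1/10]$ and is at most $0.233$ there. Bernoulli's inequality then gives
\[
(1-\beta)^{L+1}\ge(1-2\beta)\big(1-\beta(L-1)\big)\ge0.767(1-2\beta).
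\]
Using $N-1\ge L+1$,
\[
\beta\,\Phi(2-2\beta)=\beta\,\frac{(2-2\beta)^{N-1}-1}{1-2\beta}\ge\frac{2(1-\beta)^{L+1}-\beta}{1-2\beta}\ge1.534-0.125>1.4 .
\]
As $\rho\le11/9$, we conclude that $c\le(11/9)\beta/1.4<0.9\beta$.
\end{proof}

The pooled step runs only after a split vote, which may be a rare event. The next lemma shows that conditioning on this event costs at most two batches.

\begin{lemma}\label{lem:split}
Let $(T_b,f_b)$, $b=1,\ldots,N$, be independent pairs, with $T_b$ discrete, $0\le f_b\le1$ and $\E[f_b]\le a\le1$. Let $U=\{T_1=\cdots=T_N\}$. Then $\E[\I(U^c)\prod_bf_b]\le a^{N-2}\,\P(U^c)$.
\end{lemma}

\begin{proof}
Bound $f_1$ by $1$ and condition on $T_1=s$. For $b\ge2$, let $a_b=\E[f_b]$ and $e_b=\E[f_b\I(T_b\ne s)]$. Then $e_b\le\P(T_b\ne s)$ and $0\le a_b-e_b\le a(1-e_b)$. With all indices in $\{2,\ldots,N\}$, the conditional expectation of $\I(U^c)\prod_{b\ge2}f_b$ equals
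\begin{align*}
\prod_ba_b-\prod_b(a_b-e_b)&=\sum_be_b\prod_{j<b}(a_j-e_j)\prod_{j>b}a_j
\le a^{N-2}\sum_be_b\prod_{j<b}(1-e_j)\\
&=a^{N-2}\Big(1-\prod_b(1-e_b)\Big)\le a^{N-2}\,\P(U^c\mid T_1=s).
\end{align*}
Average over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
\emph{Balance.} The variable $|W(s)\cap B_b|/G$ is a sum of independent $[0,1]$-valued variables, one for each well. Its mean is at most $m=\max(v,\beta)|s|/(NG)$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon m$ with probability at most $2e^{-\epsilon^2m/3}$. By a union bound and \eqref{cond}, the layout is unbalanced with probability at most $\epsilon\beta$. Since $V\le1$, it suffices to prove $\E[V]\le(1-\epsilon)\beta$ conditionally on $\gamma$ and a balanced layout. We condition on these from now on.

\emph{Unanimous votes.} On $U$ we have $d(\hat s)\le\gamma\le(1-\epsilon)\beta$. By \eqref{decomp} and Lemma~\ref{lem:vote},
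\begin{equation}\label{unan}
\E[V\I(U)]\le(1-\epsilon)\beta\,\P(U)+c\,\P(U^c).
\end{equation}
If $\tau=-1$, then $V=0$ on $U^c$, and we are done because $c\le0.9\beta\le(1-\epsilon)\beta$.

\emph{The pooled step.} Now suppose $w>0$ and $t<1$. Fix $s\in\M_0$. Let $x_b=\xi_b/v_b$, with $x_b=0$ if $v_b=0$, and let $\bar x$ be the average of the $x_b$. By \eqref{basic}, $|x_b|\le1$ and $\E[x_b]\le0$. So $f_b=e^{t(x_b-1)}$ lies in $[0,1]$, and by convexity $\E[f_b]\le a:=e^{-t}\cosh t$. Note that $1/2\le a\le1$. Markov's inequality and Lemma~\ref{lem:split} give
\[
\P(\bar x>t,\ U^c)\le e^{Nt(1-t)}\,4a^N\,\P(U^c)\le4e^{-Nt^2/2}\,\P(U^c)=\frac{\epsilon\beta}{|\M_0|}\P(U^c).
\]
Hence, on $U^c$ and outside an event of probability at most $\epsilon\beta\,\P(U^c)$, every list in $\M_0$ has $\bar x\le t$.

Suppose the pooled step selects a list with $\bar x\le t$, and let $h=\frac1N\sum_bh_b$, so that $h\le d\le\tau$. Since $h_b=v_b(1-x_b)/2$, we have $v^-\le2h/(1-t)$. If $v>\beta$, this gives $(1-\epsilon)v\le2w$, so $v\le2\beta$. In every case, then, $v\le v^-+2\epsilon\beta$. By \eqref{decomp},
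\[
V=d+v-2h\le d+\frac{2t}{1-t}h+2\epsilon\beta\le\frac{1+t}{1-t}\tau+2\epsilon\beta=w+2\epsilon\beta .
\]
Therefore $\E[V\I(U^c)]\le(w+3\epsilon\beta)\P(U^c)=\big((1-\epsilon)\beta-c\big)\P(U^c)$. Adding \eqref{unan} proves the error bound.

\emph{Size of the report.} Let $s\in\M_0$ have $d(s)\le\tau$. On $U^c$, the pooled step selects a list at least as long as $s$. On $U$, some batch has $d_b(s)\le d(s)\le\tau\le\gamma$. That batch votes for a list at least as long as $s$, and its vote is adopted.
\end{proof}

\subsection{Power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Fix $s$ and $b$. Each parameter lies in $B_b$ with probability $1/N$, independently of the signs, so $\E[d_b(s)]=\mu(s)$. The conditional variance of $d_b(s)$ given the layout has mean at most $NK/|s|$. Its conditional mean is $\frac N{|s|}\sum_jz_j\I(\text{well }j\text{ is in batch }b)$, where $z_j$ is the expected number of disagreements in well $j$. Since $z_j\le G$ and $\sum_jz_j\le|s|$, the conditional mean has variance at most $NG/|s|$. Thus $\mathrm{var}(d_b(s))\le N(K+G)/|s|$.

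The indicators $\I(d_b(s)\le\gamma)$ and $\I(\mu(s)\le\gamma)$ differ only if $\gamma$ lies between $d_b(s)$ and $\mu(s)$. As $\gamma$ is independent and uniform on an interval of length $\epsilon\beta$, this has probability at most
\[
\frac{\E|d_b(s)-\mu(s)|}{\epsilon\beta}\le\frac1{\epsilon\beta}\sqrt{\frac{N(K+G)}{|s|}} .
\]
Take a union bound over $s$ and $b$. Outside the resulting event, every batch votes for the first $s$ with $\mu(s)\le\gamma$, or for $0$ if there is none. Finally, $\gamma\ge(1-2\epsilon)\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) Draw the data from $Q$ and write $\ell_i=\ell(X_i^{(1)})$. Given the data, independently set $\theta_i=-Y_i$ with probability $\ell_i$ and $\theta_i=Y_i$ otherwise. Let $m_i$ be a most likely value of $Y_i$ given $X_i^{(1)}$. Given $X_i^{(1)}$, the law of $(\theta_i,Y_i)$ is
\[
\begin{array}{c|cc}
&Y_i=\theta_i&Y_i=-\theta_i\\\hline
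\theta_i=m_i&(1-\ell_i)^2&\ell_i^2\\
\theta_i=-m_i&\ell_i(1-\ell_i)&\ell_i(1-\ell_i)
\end{array}
\]
Since $\ell_i\le1/2$, the validation measurements are faithful given $\boldsymbol\theta$ and the proposals. They are also conditionally independent. So the method has $\E[V]\le\beta$ under this joint law.

Given the data, either sign reported for parameter $i$ is wrong with probability at least $\ell_i$. On the event $|\hat S|\ge\pi n$, the conditional mean of $V$ is therefore at least the average of the $\lceil\pi n\rceil$ smallest $\ell_i$. This average converges almost surely to $A(\pi)$. If the method attains $\pi$, it follows that $A(\pi)\le\beta$, so $\pi\le\pi^*(Q)$.

(b) Let $\epsilon=n^{-1/4}$, and let $J$ be the largest power of two not exceeding $(\log n)/20$. Let $R_i$ be the rank of $X_i^{(1)}$, with ties broken by index. Let $\M=\M_0$ consist of all nonzero lists $s_i=\varphi(R_i/n)$, where $\varphi:(0,1]\to\{-1,0,1\}$ is constant on each interval $((j-1)/J,j/J]$. Then $|\M|\le3^J\le n^{1/16}$, and every list has size at least $\lfloor n/J\rfloor$. So \eqref{cond} holds for all large $n$. For the remaining $n$, report nothing. Theorem~\ref{thm:valid} gives the error control.

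Under $Q$, Theorem~\ref{thm:power} applies conditionally on the proposals with $K=1/4$. Its failure probability is $O(n^{1/4+1/16-1/2}\sqrt{\log n})$, which tends to zero. Fix $\pi<\pi^*(Q)$. It remains to find lists $s\in\M$ for which, almost surely, $\liminf|s|/n>\pi$ and $\limsup\mu(s)<\beta$.

Choose $\pi'\in(\pi,\pi^*(Q))$. Since $A$ is nondecreasing, $A(\pi')\le\beta$. If equality held, then $F^{-1}(\pi')>\beta$, because $F^{-1}<\beta$ near zero. This would give $A>\beta$ beyond $\pi'$, a contradiction. So $A(\pi')<\beta$.

Let $\omega_i$ be the probability integral transform of $X_i^{(1)}$. It is uniform and determines $X_i^{(1)}$ almost surely. Choose a set of $\omega$-values of measure $\pi'$ on which $\ell$ is smallest. Let $\varphi_0(\omega)$ be a most likely value of $Y$ on this set, and $0$ elsewhere. Then
\[
Q(\varphi_0(\omega)\ne0)>\pi,\qquad Q(Y=-\varphi_0(\omega))<\beta\,Q(\varphi_0(\omega)\ne0).
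\]
Approximating $\varphi_0$ in measure, we obtain a dyadic step function $\varphi$ with values in $\{-1,0,1\}$ that satisfies both strict inequalities. For large $n$, the list $s_i=\varphi(R_i/n)$ belongs to $\M$. By the Glivenko--Cantelli theorem, almost surely $s_i=\varphi(\omega_i)$ for all but $o(n)$ indices. The law of large numbers now gives both limits.
\end{proof}

\subsection{Designs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\boldsymbol\theta$ and a law for which validity is required. For a set $C$ of parameters, let
\[
\alpha(C)=\E\left[\frac{|\{i\in\hat S\cap C:\ \hat y_i=\sign(\theta_i)\}|}{\max(|\hat S|,1)}\right].
\]
Suppose that, among the batches required to be faithful, only $k$ specified ones can measure parameters in $C$. Build a second scenario by negating $\theta_i$ for $i\in C$. Draw the data as before, and then let each of the $k$ batches toss its own fair coin. On tails, the batch replaces its measurements of parameters in $C$ by their new true values. The batches are independent and faithful in the second scenario. With probability $2^{-k}$, independently of the original data, all coins land heads and nothing is replaced. Every formerly correct claim in $C$ is then wrong. Validity therefore gives $\alpha(C)\le2^k\beta$.

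For any partition of the parameters, $\sum_C\alpha(C)=p-\E[V]\ge p-\beta$. For (a), take a single set $C$, with $k=N$. For (b), take the $N$ batches, with $k=1$. For the first claim in (c), take the $N^2$ intersections of a proposal batch with a validation batch, with $k=2$.

For the last claim, compute $\alpha(B_b)$ with $\boldsymbol\theta$ uniform and the measurements noiseless. In a second scenario, keep $\boldsymbol\theta$ uniform, and let batch $b$ of each replicate negate all its measurements on its own fair coin. These batches are independent and faithful for each $\boldsymbol\theta$. With probability $1/4$ both negate. On that event, the layout and data have the same joint law as in the noiseless scenario, but every claim in $B_b$ that agrees with the data is wrong. So $\alpha(B_b)\le4\beta$. Sum over $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Condition on the layouts. Let $E_r$ be the set of parameters whose sign is wrong in replicate $r$. Let $D=|E_1\triangle E_2|$ be the number of disagreements, and let $H=|E_1\cap E_2|$. Put $\kappa=\log2/\log(4/3)<2.41$. Since $|E_2|\le H+D$, and the rule reports only when $D\le\beta n/7$,
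\begin{equation}\label{fixed}
\E[V]\le\frac{(1+\kappa)\beta}7+\frac{\E(H-\kappa D)_+}n\le\frac\beta2+\frac{\E(H-\kappa D)_+}n .
\end{equation}

Condition on $E_1$, and order the validation batches so that $m_b=|E_1\cap B_b|$ is nonincreasing. For an integer $j\ge0$, let $M_j=\sum_{b>j}m_b$. We claim that
\begin{equation}\label{trim}
\P\big(M_j>\kappa|E_1\setminus E_2|\big)\le(3/4)^j .
\end{equation}
This is trivial if $j=0$ or $M_j=0$. Otherwise $m_j>0$. For each batch with $m_b>0$, let $a_b=\min(1,m_b/m_j)$ and let $Z_b$ be the fraction of $E_1\cap B_b$ outside $E_2$. The $Z_b$ are independent, with values in $[0,1]$ and means at least $1/2$. By Jensen's inequality and the bound $2^{-z}\le1-z/2$ on $[0,1]$,
\[
\E[2^{-a_bZ_b}]\le\big(\E[2^{-Z_b}]\big)^{a_b}\le(3/4)^{a_b}.
\]
Now $\sum_ba_bZ_b\le|E_1\setminus E_2|/m_j$ and $\sum_ba_b=j+M_j/m_j$. Hence
\[
\E\big[2^{-|E_1\setminus E_2|/m_j}\big]\le(3/4)^{j+M_j/m_j}.
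\]
Since $2^{1/\kappa}=4/3$, Markov's inequality gives \eqref{trim}.

(a) The first $j$ batches hold at most $jn/N$ parameters. So \eqref{trim} gives $\P(H-\kappa D>jn/N)\le(3/4)^j$ for every $j\ge0$. Summing, $\E(H-\kappa D)_+\le4n/N\le\beta n/2$. Apply \eqref{fixed}.

(b) Inequality \eqref{trim} now also holds with the replicates exchanged. So with probability at least $1-2(3/4)^j$, at most $\kappa|E_1\setminus E_2|$ elements of $E_1\cap E_2$ lie outside some $j$ validation batches, and at most $\kappa|E_2\setminus E_1|$ lie outside some $j$ proposal batches. Because the layouts are crossed, at most $j^2n/N^2$ parameters lie in both collections of batches. Thus $H\le\kappa D+j^2n/N^2$ on this event, and
\[
\E(H-\kappa D)_+\le\frac n{N^2}\sum_{j\ge0}(2j+1)\cdot2\left(\frac34\right)^j=\frac{56n}{N^2}\le\frac{\beta n}2 .
\]
Apply \eqref{fixed}.
\end{proof}

\end{document}
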